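# ON DVORETZKY'S THEOREM AND THE ROBBINS–MONRO CONDITIONS IN AN ARBITRARY NORM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Dvoretzky [7] showed that transformations which drive a real variable to the origin, however slowly, still do so when errors of mean zero and summable variance are added. Derman and Sacks [6] carried this to Euclidean space by a pathwise argument, and Venter [15] treated Hilbert space. For the Robbins–Monro [13] procedure

$$X_{n+1}=X_n+a_n(T_n-X_n+Z_n), \tag{1}$$

with errors $Z_n$, such results lead to the familiar conditions $\sum a_n=\infty$, $\sum a_n^2<\infty$. Their proofs use the inner product. In many applications, notably dynamic programming, an inequality such as $\|T_n\|\le\|X_n\|$ is available only in some other norm, and it does not survive passage to an equivalent one. What should then replace $\sum a_n^2<\infty$?

We answer this for every norm on $\mathbb R^p$, $p\ge2$. Let $\rho$ be the modulus of smoothness of the norm, and let the gains decrease to zero with $\sum a_n=\infty$. The exact condition is

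$$\sum a_n\,\rho(\sqrt{a_n})<\infty. \tag{2}$$

Suppose the $T_n$ obey Dvoretzky's conditions and the errors are martingale differences with conditional variance $O(1+\|X_n\|^2)$. Under (2), $X_n\to0$ with probability one (w.p.1), and in mean square if $X_1$ has a second moment. If (2) fails, there are contractions obeying those conditions, and bounded independent errors, for which $X_n$ is unbounded w.p.1 (Theorem 2). So the classical conditions suffice precisely when $\rho(t)=O(t^2)$.

Condition (2) also gives convergence to a fixed point when $T_n=T(X_n)$ and $T$ is nonexpansive with a fixed point (Theorem 3). For the $\ell_q$ norm on $\mathbb R^p$, $1\le q\le2$, and $a_n=n^{-b}$, $b\le 1$, the exact range is $b>2/(2+q)$. Here a single map $T$ shows necessity; for a general norm our example uses maps that vary with $n$. The convergence results come from Theorem 1, which holds in separable Banach spaces and contains Theorem 2 of [6].

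The closest earlier work is that of Bravo and Cominetti [2]. For nonexpansive maps in any finite-dimensional norm they obtain convergence when $b>2/3$ if the variances are bounded, and when $b>4/5$ for a class of errors whose variance grows with the iterate. Blaser and Zhang [1] obtain $b>4/5$ for errors driven by a finite Markov chain. In Hilbert space $b>1/2$ suffices; see [5]. Applying the smoothness inequality one step at a time gives $b>1/q$ for $\ell_q$, and a condition of this form appears in Karandikar and Rao [8] for contractions. For $1<q<2$ our exponent is below both $2/3$ and $1/q$. For errors with conditional variance $O(1+\|X_n\|^2)$, and for Markov errors, we obtain $b>2/3$ in every finite-dimensional norm.

The reduction to a scalar inequality with a linear error term follows the plan of [6], and the averaged error in Lemma 1 is that of [2]. The new step is to attach this error to the part of the starting point which the averaging has not yet forgotten. Smoothness is then used once per unit of $\sum a_n$, instead of once per observation.

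**2. Fundamental lemmas.** Lemmas 1 and 2 are used for convergence, and Lemma 3 for divergence. Throughout, $\mathcal B$ is a real separable Banach space of dimension at least two, and

$$\rho(t)=\sup\{\tfrac12(\|x+ty\|+\|x-ty\|)-1:\ \|x\|=\|y\|=1\}.$$

The letters $c,C$ denote positive constants which may change from line to line. The function $\rho$ is convex and increasing, and ([9], Section 1.e)

$$\tfrac13\min(t,t^2)\le\rho(t)\le t,\qquad \rho(\lambda t)\le C(1+\lambda^2)\rho(t)\qquad(\lambda,t\ge0). \tag{3}$$

Hence $r\rho(t/r)$ is nonincreasing in $r$, and $E\rho(S)\le C\rho(s)$ whenever $S\ge0$ and $ES^2\le s^2$.

We consider the recursion

$$X_{n+1}=(1-a_n)X_n+a_nT_n+Y_n,\qquad 0<a_n\le1. \tag{4}$$

This is Dvoretzky's when $a_n=1$, and is (1) when $Y_n=a_nZ_n$. Write $S(N,n)=\max_{N\le j<n}\|Y_N+\cdots+Y_j\|$.

**LEMMA 1.** *Let $f$ be convex on $\mathcal B$ with Lipschitz constant one. Let (4) hold, and let $N<n$ with $a_{N+1}+\cdots+a_{n-1}\le\frac12$. Put $A=(1-a_N)X_N+a_NT_N$ and $S=S(N,n)$. Let $g$ be a subgradient of $f$ at $A$, and*

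$$\Omega=\sup_{\|u\|\le4S}\,[f(A+u)+f(A-u)-2f(A)].$$

*Then*

$$f(X_n)\le f(A)+\sum_{N<i<n}a_i[f(T_i)-f(X_i)]+g(Y_N+\cdots+Y_{n-1})+\tfrac32\Omega. \tag{5}$$

*In particular,*

$$f(X_n)\le f(X_N)+\sum_{N\le i<n}a_i[f(T_i)-f(X_i)]+13S. \tag{6}$$

PROOF. For $N<j\le n$ put $\theta_j=\prod_{N<i<j}(1-a_i)$ and $\omega_{ij}=a_i\prod_{i<l<j}(1-a_l)$. Then $\theta_j\ge\frac12$ and $\theta_j+\sum_{N<i<j}\omega_{ij}=1$. Define $U_{N+1}=Y_N$ and $U_{j+1}=(1-a_j)U_j+Y_j$. Since

$$U_j=Y_N+\cdots+Y_{j-1}-\sum_{N<i<j}a_iU_i,$$

induction gives $\|U_j\|\le2S$. Iterating (4), we can write $X_j$ as the convex combination

$$X_j=\theta_j\,(A+U_j/\theta_j)+\sum_{N<i<j}\omega_{ij}T_i .$$

For $\|u\|\le4S$ we have $f(A+u)\le f(A)+g(u)+\Omega$, because $f(A-u)\ge f(A)-g(u)$. Therefore $f(X_j)\le z_j+\Omega$, where

$$z_j=\theta_jf(A)+g(U_j)+\sum_{N<i<j}\omega_{ij}f(T_i).$$

Now $z_{N+1}=f(A)+g(Y_N)$, and

$$z_{j+1}-z_j=a_j[f(T_j)-z_j]+g(Y_j)\le a_j[f(T_j)-f(X_j)]+a_j\Omega+g(Y_j).$$

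Summation gives (5). For (6), use $\|g\|\le1$, $\Omega\le8S$ and $f(A)\le f(X_N)+a_N[f(T_N)-f(X_N)]$. ∎

**LEMMA 2.** *Fix $\varepsilon>0$. Put $\psi(r)=(1+(r-\varepsilon)_+^2)^{1/2}$ for real $r$, and $f(x)=\psi(\|x\|)$. Then $f$ is convex with Lipschitz constant one, $1\le f(x)\le1+\|x\|\le(2+\varepsilon)f(x)$, and, with $C$ depending on $\varepsilon$,*

$$f(x+u)+f(x-u)-2f(x)\le Cf(x)\,\rho\big(\|u\|/f(x)\big). \tag{7}$$

PROOF. Only (7) needs proof. Write $F=f(x)$, $r=\|x\|$, $t=\|u\|$ and $\tau=\frac12\min(\varepsilon,1)$. If $t\ge\tau F$, the left side is at most $2t$, and (3) gives (7). If $t<\tau F$ and $r\le\varepsilon/2$, the left side is zero.

In the remaining case $r\ge cF$ and $t\le F/2$. Write $\|x\pm u\|=r+d_\pm$. Then $|d_\pm|\le t$ and

$$0\le d_++d_-\le2r\rho(t/r)\le CF\rho(t/F).$$

On $[r-t,r+t]$ we have $0\le\psi'\le1$ and $\psi''\le1/\psi\le2/F$ almost everywhere. So the left side of (7) is at most $d_++d_-+2t^2/F$, and (3) completes the proof. ∎

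**LEMMA 3.** *For $0<t\le\frac12$ there are $v,w\in\mathcal B$ and $g\in\mathcal B^*$ with*

$$\|v\|=\|g\|=g(v)=1,\qquad\|w\|\le1,\qquad g(w)=0, \tag{8}$$

*such that, for all $R\ge1$, $r\le R$ and real $\zeta$,*

$$\|rv+\zeta w\|-r\ge\tfrac12\rho(t)\,1\{\zeta\ge4tR\}. \tag{9}$$

PROOF. Choose unit vectors $v,u$ with $\frac12(\|v+tu\|+\|v-tu\|)\ge1+\frac12\rho(t)$, and choose $g$ with $\|g\|=g(v)=1$. Put $\lambda=g(u)$ and $u'=u-\lambda v$. Then

$$v\pm tu=(1\pm t\lambda)\Big(v\pm\frac{t\,u'}{1\pm t\lambda}\Big).$$

The numbers $\frac12(1\pm t\lambda)$ are positive with sum one, so one of the two vectors in large parentheses has norm at least $1+\frac12\rho(t)$. The convex function $s\mapsto\|v+su'\|$ has its minimum, equal to one, at $s=0$. Also $t/(1\pm t\lambda)\le2t$. Thus, for one choice of $w=\pm u'/2$, we have $\|v+sw\|\ge1+\frac12\rho(t)$ for all $s\ge4t$. Finally, the triangle inequality gives

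$$\|rv+\zeta w\|-r\ge R\,(\|v+\zeta w/R\|-1)\ge0,$$

and (9) follows. ∎

**3. Stochastic approximation theorems.** Let $\{\mathcal F_n\}$ be increasing $\sigma$-fields, with $X_n$ and $T_n$ measurable $\mathcal F_n$. The $a_n$ are constants with $\sum a_n=\infty$. We divide the indices into *blocks* $n_k\le n<n_{k+1}$, where $n_1=1$ and $n_{k+1}$ is the least $n>n_k$ with $a_{n_k+1}+\cdots+a_n>\frac12$. Put $\mathcal G_k=\mathcal F_{n_k}$ and $S_k=S(n_k,n_{k+1})$.

**THEOREM 1.** *Let (4) hold, and assume that w.p.1*

$$E\{Y_n\mid\mathcal F_n\}=0, \tag{10}$$

$$\|T_n\|\le\max\big(\alpha_n,\ \|X_n\|+\beta_n(1+\|X_n\|)-\gamma_n\big), \tag{11}$$

*where the $\gamma_n$ are non-negative random variables and $\alpha_n,\beta_n$ are non-negative constants with*

$$\alpha_n\to0,\qquad\sum a_n\beta_n<\infty. \tag{12}$$

*Assume also that there are $\mathcal G_k$-measurable $s_k\ge0$ such that w.p.1*

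$$E\{S_k^2\mid\mathcal G_k\}\le s_k^2(1+\|X_{n_k}\|^2),\qquad\sum\rho(s_k)<\infty. \tag{13}$$

*Then w.p.1 $\|X_n\|$ has a finite limit, and this limit is zero on the event $\sum a_n\min(\gamma_n,1)=\infty$. If the $s_k$ are constants and $E\|X_1\|^2<\infty$, then $E\sup_n\|X_n\|^2<\infty$.*

PROOF. Fix $\varepsilon>0$, take $\psi$ and $f$ from Lemma 2, and consider only those $k$ for which $\alpha_n\le\varepsilon$ for all $n\ge n_k$. We may replace $\gamma_n$ by $\min(\gamma_n,\frac14)$. Put $d_n=\psi(\|X_n\|)-\psi(\|X_n\|-\gamma_n)$, so that $0\le d_n\le\frac14$. Since $\psi$ is constant on $(-\infty,\varepsilon]$, (11) gives

$$f(T_n)-f(X_n)\le C\beta_nf(X_n)-d_n. \tag{14}$$

For $n_k\le N<n\le n_{k+1}$, (6) therefore yields

$$f(X_n)\le f(X_N)+C\sum_{N\le i<n}a_i\beta_if(X_i)+13S(N,n), \tag{15}$$

and by Gronwall's inequality

$$f(X_n)\le C\big(f(X_N)+S(N,n)\big). \tag{16}$$

Now apply Lemma 1 to the whole $k$th block, with $N=n_k$, and write $W_k=f(X_{n_k})$. We claim that

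$$f(A)+\tfrac32\Omega\le W_k+a_N(C\beta_NW_k-d_N)+CW_k\,\rho(S_k/W_k). \tag{17}$$

If $f(A)\ge W_k/2$, then (7) and (3) give $\Omega\le CW_k\rho(S_k/W_k)$, and (17) follows from convexity and (14). If $f(A)<W_k/2$, we use instead

$$\tfrac32\Omega\le12S_k\le\tfrac14W_k+CW_k\,\rho(S_k/W_k),$$

which follows from (3), together with $a_Nd_N\le\frac14\le\frac14W_k$.

The point $A$ is $\mathcal G_k$-measurable. The subdifferential of $f$ has closed graph when the unit ball of $\mathcal B^*$ is given its weak* topology, which is compact and metrizable. So the subgradient $g$ can be chosen $\mathcal G_k$-measurable. Let $\bar\beta_k$ and $D_k$ be the sums of $a_n\beta_n$ and of $a_nd_n$ over the block. From (5), (14), (16) and (17),

$$W_{k+1}\le(1+C\bar\beta_k)W_k-D_k+V_k, \tag{18}$$

where

$$V_k=g\Big(\sum_{n_k\le n<n_{k+1}}Y_n\Big)+CW_k\,\rho(S_k/W_k)+C\bar\beta_kS_k .$$

The first term of $V_k$ has conditional mean zero by (10). Hence (13) and (3) give

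$$E\{W_{k+1}\mid\mathcal G_k\}\le(1+b_k)W_k-E\{D_k\mid\mathcal G_k\},\qquad b_k=C[\rho(s_k)+\bar\beta_k(1+s_k)].$$

Both $\sum b_k$ and $\sum s_k^2$ are finite w.p.1. The theorem of Robbins and Siegmund [14] on non-negative sequences satisfying such an inequality shows that, w.p.1, $W_k$ has a finite limit and $\sum E\{D_k\mid\mathcal G_k\}<\infty$. It follows that $\sum a_nd_n<\infty$. By (13), $\sum E\{S_k^2\mid\mathcal G_k\}<\infty$, so $S_k\to0$.

For $n$ in the $k$th block, apply (15) from $n_k$ to $n$ and from $n$ to $n_{k+1}$. This shows that the whole sequence $f(X_n)$ converges. Thus $\max(\|X_n\|,\varepsilon)$ converges for each rational $\varepsilon>0$, and so does $\|X_n\|$. If the limit exceeds $3\varepsilon$, then eventually $d_n\ge\psi'(2\varepsilon)\min(\gamma_n,\varepsilon)$, so that $\sum a_n\min(\gamma_n,1)<\infty$. This proves the first assertion.

Let the $s_k$ be constants, and put $M_k=V_k-E\{V_k\mid\mathcal G_k\}$. Since $|V_k|\le CS_k$, (18) gives

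$$0\le W_{k+1}\le(1+b_k)W_k+M_k,\qquad E\{M_k^2\mid\mathcal G_k\}\le Cs_k^2W_k^2 .$$

Squaring and iterating, we get $E\{W_j^2\mid\mathcal G_k\}\le CW_k^2$ for $j\ge k$. Iterating without squaring, we get

$$\sup_{j\ge k}W_j\le(W_k+H_k)\prod_{j\ge k}(1+b_j),\qquad H_k=\sup_{j\ge k}\Big|\sum_{l=k}^jM_l\prod_{i=k}^l(1+b_i)^{-1}\Big| .$$

By Doob's inequality, $E\{H_k^2\mid\mathcal G_k\}\le CW_k^2\sum_{j\ge k}s_j^2$. Take $\varepsilon>\sup\alpha_n$ and $k=1$. If $E\|X_1\|^2<\infty$, then $E\sup W_k^2$ and $\sum ES_k^2$ are finite, and (16) gives the last assertion. ∎

*Remark 1:* The last paragraph, with $\varepsilon=\delta/2$, also shows the following when the $s_k$ are constants. For $\delta,K>0$ there are numbers $\eta_k\to0$ such that

$$P\Big\{\sup_{j\ge k}\|X_{n_j}\|>\|X_{n_k}\|+\delta\ \Big|\ \mathcal G_k\Big\}\le\eta_k\quad\text{on }\{\|X_{n_k}\|\le K\}. \tag{19}$$

The $\eta_k$ depend only on $\delta$, $K$, the norm and the constant sequences. The hypotheses are needed only from time $n_k$ on.

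*Remark 2:* When $a_n=1$ each block is a single index, and we may take $s_n^2=E\{\|Y_n\|^2\mid\mathcal F_n\}$. In Euclidean space $\rho(t)\le t^2/2$, so Theorem 2 of [6] is a special case.

We turn to the procedure (1), with errors satisfying, for some constant $\sigma$,

$$E\{Z_n\mid\mathcal F_n\}=0,\qquad E\{\|Z_n\|^2\mid\mathcal F_n\}\le\sigma^2(1+\|X_n\|^2). \tag{20}$$

The space $\mathcal B$ has *martingale type 2* if

$$E\max_{m\le n}\|Y_1+\cdots+Y_m\|^2\le C\sum_{j\le n}E\|Y_j\|^2$$

for all martingale differences $Y_j$. This property is unaffected by an equivalent change of norm. It holds in finite dimensions, in Hilbert space, and whenever $\rho(t)=O(t^2)$ [11]. Below, the $\epsilon_n$ are independent and equal to $\pm1$ with probability $\frac12$.

**THEOREM 2.** *Let $a_n\le1$ be nonincreasing, with $a_n\to0$ and $\sum a_n=\infty$.*

(a) *Suppose $\mathcal B$ has martingale type 2 and (2) holds. Then every process (1) satisfying (11), (12) and (20) satisfies (13) with constant $s_k$. If also $\sum a_n\min(\gamma_n,1)=\infty$ w.p.1, then $X_n\to0$ w.p.1, and in mean square when $E\|X_1\|^2<\infty$.*

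(b) *Suppose (2) fails. Then there are unit vectors $v_n$, vectors $w_n$ with $\|w_n\|\le1$, and numbers $0<\delta_n<1$ with $\sum a_n\delta_n=\infty$, for which the process (1) with*

$$T_n=(1-\delta_n)\|X_n\|v_n,\qquad Z_n=\epsilon_nw_n$$

*is unbounded w.p.1 from every starting point. These $T_n$ satisfy (11) and (12) with constants $\gamma_n\le1$ such that $\sum a_n\gamma_n=\infty$.*

(c) *Suppose (2) fails, and some $v,w,g$ satisfying (8) have $\|v+tw\|\ge1+c\rho(t)$ for $0<t\le1$. Then (1), with $T_n=\|X_n\|v$ and $Z_n=\epsilon_nw$, has $\|X_n\|\to\infty$ w.p.1.*

PROOF OF (a). By (2) and (3), $\sum a_n^2<\infty$. The bound (16) does not use (13), and with $\varepsilon>\sup\alpha_n$ it holds in every block. Put $N=n_k$, $q_N=0$ and $q_n=E\{S(N,n)^2\mid\mathcal G_k\}$ for $N<n\le n_{k+1}$. The martingale inequality, (20) and (16) give

$$q_n\le C\sum_{N\le j<n}a_j^2\,(1+\|X_N\|^2+q_j).$$

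The gains in a block add up to at most $\frac32$. So Gronwall's inequality gives the first part of (13) with $s_k^2=Ca_{n_k}$. For $k\ge2$, monotonicity and the definition of $n_k$ give

$$\rho(\sqrt{a_{n_k}})\le2\sum_{n_{k-1}<n\le n_k}a_n\,\rho(\sqrt{a_n}).$$

Hence $\sum\rho(s_k)<\infty$. Theorem 1 and dominated convergence finish the proof.

PROOF OF (b). The process will be held near a direction in which the norm is least smooth on the current scale $\sqrt{a_n}$. As the scale changes, it will be turned slowly enough that the total loss is finite.

We shall choose nonrandom triples $(v_n,w_n,g_n)$ satisfying (8). With $Q_nx=x-g_n(x)v_n$, we then have

$$g_n(X_{n+1})-g_n(X_n)=a_n[\|X_n\|-g_n(X_n)]-a_n\delta_n\|X_n\|, \tag{21}$$

$$Q_nX_{n+1}=(1-a_n)Q_nX_n+a_n\epsilon_nw_n. \tag{22}$$

The bracket in (21) is never negative.

*The construction.* Call the sum of $a_n$ over a set of indices its *weight*. Stage $i$ is the set of $n$ with $4^{-i-1}<a_n\le4^{-i}$, and $L_i$ is its weight. Since (2) fails, $\sum L_i\rho(2^{-i})=\infty$. Call stage $i$ *long* if $i\ge2$ and $L_i\ge6i^3$. The other stages contribute a finite amount to this series. By (3) we can choose $R_i\ge1$, tending to infinity so slowly that

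$$\sum_{i\text{ long}}L_i\,\rho(t_i)=\infty,\qquad t_i=2^{-i}/(20R_i).$$

Start with any unit vector and any functional norming it. Outside the long stages, leave $(v_n,g_n)$ unchanged and put $w_n=0$.

Let $(v,g)$ be the pair in use when a long stage $i$ begins, and let $(v',w',g')$ be given by Lemma 3 for $t_i$. Changing the signs of all three if necessary, we may suppose $g(v')\ge0$. Put $m=i^2$ and

$$y_l=v+(l/m)(v'-v),\qquad 0\le l\le m.$$

Then $\|y_l\|\ge\max(1-l/m,\ 2l/m-1)\ge\frac13$. Let $h_l$ be a functional of norm one with $h_l(y_l)=\|y_l\|$, taking $h_0=g$ and $h_m=g'$.

Begin the stage with $m$ consecutive *turning intervals*, numbered $l=0,\dots,m-1$, each of weight between $i$ and $i+1$. On the $l$th of these use the triple $(y_l/\|y_l\|,0,h_l)$. On the rest of the stage, the *working interval*, use $(v',w',g')$.

*The losses.* Consider a path with $\sup\|X_n\|\le R$. Let $X$ be its position at the end of the $l$th turning interval, and let $Q$ be the projection used in that interval. By (22), $\|QX\|\le2Re^{-i}$. Since $X=h_l(X)\,y_l/\|y_l\|+QX$, the change of functional costs

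$$h_l(X)-h_{l+1}(X)\le3R\,[\|y_l\|-h_{l+1}(y_l)]+2Re^{-i}.$$

As $(h_{l+1}-h_l)(y_{l+1})\ge0$, the bracket is at most

$$(h_{l+1}-h_l)(y_{l+1}-y_l)=(h_{l+1}-h_l)(v'-v)/m.$$

These terms telescope, and their sum is at most $4/m$. The total cost in stage $i$ is thus at most $R(12i^{-2}+2i^2e^{-i})$, which is summable in $i$.

*The gains.* Let the working interval of stage $i$ begin at $N$. On it, (22) gives

$$Q_nX_n=\pi_nQ_NX_N+\zeta_nw',$$

where $\pi_n=\prod_{N\le j<n}(1-a_j)$, $\zeta_N=0$ and $\zeta_{n+1}=(1-a_n)\zeta_n+a_n\epsilon_n$. Let $J_i$ consist of those $n$ in the interval for which $a_N+\cdots+a_{n-1}\ge i$. Its weight is at least $L_i/2$, and $\sum_{J_i}a_n\pi_n\le e^{-i}$. Put

$$O_i=\sum_{n\in J_i}a_n\,1\{\zeta_n\ge2^{-i}/5\}.$$

Once $R_i\ge R$, (9) applied with $R_i$ gives

$$\sum_{n\in J_i}a_n[\|X_n\|-g_n(X_n)]\ge\tfrac12\rho(t_i)O_i-2Re^{-i}. \tag{23}$$

For $n\in J_i$,

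$$E\zeta_n^2=\sum_{N\le j<n}a_j^2\prod_{j<l<n}(1-a_l)^2\ge4^{-i-1}\,\frac{1-\pi_n^2}{2}\ge\frac{4^{-i}}9 .$$

Also $\zeta_n$ is symmetric and $E\zeta_n^4\le3(E\zeta_n^2)^2$. The Paley–Zygmund inequality gives $P\{\zeta_n\ge2^{-i}/5\}\ge1/24$. Thus $EO_i\ge L_i/48$. Since $O_i\le L_i$, it follows that $P\{O_i\ge L_i/96\}\ge1/96$. The $O_i$ are independent, so $\sum\rho(t_i)O_i=\infty$ w.p.1.

*The choice of $\delta_n$.* Let $G_n$ be the sum of $\rho(t_i)O_i$ over the long stages completed before time $n$. It does not depend on the $\delta_n$. Choose $N_1<N_2<\cdots$ so that $P\{G_{N_l}\le l^2\}\le2^{-l}$ and each interval $[N_l,N_{l+1})$ has weight at least two. On that interval let $\delta_n$ be the reciprocal of its weight, and put $\delta_n=\frac12$ for $n<N_1$. Then $\sum a_n\delta_n=\infty$, while $\sum_{j<n}a_j\delta_j=o(G_n)$ w.p.1.

On the event $\sup\|X_n\|\le R$, sum (21) and use (23) and the bound on the losses. This gives

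$$R\ge g_n(X_n)\ge\tfrac12G_n-R\sum_{j<n}a_j\delta_j-O(1).$$

The right side tends to infinity w.p.1, so the event has probability zero for every $R$.

Finally, choose $0<\alpha_n\le1$ tending to zero so slowly that $\sum a_n\delta_n\alpha_n=\infty$. Then (11) and (12) hold with $\beta_n=0$ and $\gamma_n=\delta_n\alpha_n$.

PROOF OF (c). For $t\le\frac14$, the given triple satisfies (9) with $c$ in place of $\frac12$. Use it at all times, put $\delta_n=0$, and take each long stage as a working interval. There are no losses, and the argument above shows that $X_n$ is unbounded w.p.1. By (22), $X_n-g(X_n)v$ is bounded, and by (21), $g(X_n)$ is nondecreasing. Hence $g(X_n)\to\infty$. ∎

**COROLLARY 1.** *The conclusion of Theorem 2(a) holds in $\mathcal B$ for all nonincreasing gains $a_n\le1$ with $\sum a_n=\infty$ and $\sum a_n^2<\infty$ if and only if $\rho(t)=O(t^2)$.*

PROOF. If $\rho(t)=O(t^2)$, Theorem 2(a) applies. Otherwise choose decreasing $t_j\le2^{-j}$ with $\rho(t_j)\ge2^jt_j^2$, and let $a_n=t_j^2$ for $\lceil2^{-j}t_j^{-4}\rceil$ consecutive indices. Then $\sum a_n^2<\infty$ and (2) fails. In particular $\sum a_n=\infty$, and Theorem 2(b) applies. ∎

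*Remark 3:* Martingale type 2 cannot simply be dropped from (a). In infinite-dimensional $\ell_q$, $1\le q<2$, with basis $u_1,u_2,\dots$, take $X_1=0$, $T_n=\|X_n\|u_1$ and $Z_n=\epsilon_nu_{n+1}$. The quantity $p_n=\|Q_nX_n\|^q$ satisfies $p_{n+1}=(1-a_n)^qp_n+a_n^q$, so eventually $p_n\ge ca_n^{q-1}$. By (21), the process is unbounded when $\sum a_n^q=\infty$, which is compatible with (2).

For independent, identically distributed, centered Gaussian errors no type assumption is needed. Lévy's inequality then gives (13) with $s_k^2=Ca_{n_k}$ in every $\mathcal B$.

**4. Nonexpansive maps.** A map $T:\mathcal B\to\mathcal B$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. Part (iii) below extends Reich's theorem [12] to random errors, and its proof adapts his argument.

**THEOREM 3.** *Let $T$ be nonexpansive with a fixed point. Let $0<a_n\le1$, $a_n\to0$, $\sum a_n=\infty$, and*

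$$X_{n+1}=X_n+a_n(TX_n-X_n+e_n+Z_n). \tag{24}$$

*Here $e_n$ is $\mathcal F_n$-measurable and $\|e_n\|\le\beta_n(1+\|X_n\|)$, for constants $\beta_n$ with $\sum a_n\beta_n<\infty$. Suppose $Y_n=a_nZ_n$ satisfies (10), and (13) with constant $s_k$. This is so if $\mathcal B$ has martingale type 2, the gains are nonincreasing and satisfy (2), and the errors satisfy (20). Then:*

(i) *W.p.1, $\|X_n-x^*\|$ converges for every fixed point $x^*$, and $\|X_n-TX_n\|\to0$.*

(ii) *If $\mathcal B$ is finite-dimensional, $X_n$ converges w.p.1 to a random fixed point, and in mean square when $E\|X_1\|^2<\infty$.*

(iii) *If $\mathcal B$ is uniformly convex and its norm is Fréchet differentiable, $X_n$ converges weakly to a random fixed point w.p.1.*

PROOF. For a fixed point $x^*$, the process $X_n-x^*$ satisfies (4) and (11), with $\alpha_n=\gamma_n=0$ and $C\beta_n$ in place of $\beta_n$. So Theorem 2(a) gives the stated sufficient condition for (13), and by Theorem 1, $\|X_n-x^*\|$ converges w.p.1. Using a countable dense set of fixed points, we obtain this for all $x^*$ at once. Also $X_n$ is bounded and $S_k\to0$ w.p.1.

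Fix such a path and an integer $l>2$. Let $z_n$ be the iteration without errors,

$$z_{n+1}=(1-a_n)z_n+a_nTz_n,$$

started at $z_{n_k}=X_{n_k}$. Apply (6), with $f$ the norm, to $X_n-z_n$ in the blocks $k,\dots,k+l$. It shows that $\|X_n-z_n\|\to0$ uniformly on these blocks as $k\to\infty$.

By [4], if $T$ maps a convex set of diameter $D$ containing $z_{n_k}$ into itself, then

$$\|z_n-Tz_n\|\le D\Big(\pi\sum_{n_k\le j<n}a_j(1-a_j)\Big)^{-1/2}.$$

We may take this set to be a ball about $x^*$. For $n$ in block $k+l$ and $k$ large, the sum is at least $(l-2)/4$. Since $l$ is arbitrary, $\|X_n-TX_n\|\to0$. This proves (i).

In finite dimensions $X_n$ has a limit point $x^*$. By (i), $x^*$ is fixed and $\|X_n-x^*\|\to0$. Mean square convergence follows from the last assertion of Theorem 1. This proves (ii).

For (iii) it is enough to consider $X_{n_k}$, since by (i) and (24) the oscillation of $X_n$ in the $k$th block tends to zero. Take fixed points $x^*,y^*$ and $0<t<1$, and put

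$$\varphi(x)=\|tx+(1-t)x^*-y^*\|.$$

We show that $\varphi(X_{n_k})$ converges w.p.1. If not, there are $r<r'$ and $K$ for which the event

$$\Lambda=\{\sup\|X_n\|\le K,\ \liminf\varphi(X_{n_k})<r,\ \limsup\varphi(X_{n_k})>r'\}$$

has positive probability. Let $\tau$ be the first $n_k$, $k\ge k_0$, with $\|X_{n_k}\|\le K$ and $\varphi(X_{n_k})<r$. It is finite on $\Lambda$. Start the iteration without errors at $z_\tau=tX_\tau+(1-t)x^*$, and put $d=\|X_\tau-x^*\|$. For $n\ge\tau$,

$$\|z_n-x^*\|\le td,\qquad\|z_n-y^*\|<r.$$

Since the $z_n$ are bounded by a constant, $X_n-z_n$ satisfies the hypotheses of Theorem 1 from time $\tau$ on, with $\beta_n$ and $s_k$ multiplied by a constant. Let $\delta>0$. By (19) and (i), outside an event whose probability tends to zero as $k_0\to\infty$, we have

$$\|X_{n_j}-z_{n_j}\|\le(1-t)d+\delta,\qquad\|X_{n_j}-x^*\|\ge d-\delta\qquad\text{for all }n_j\ge\tau.$$

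If $\delta$ is small enough, uniform convexity then gives $\|z_{n_j}-tX_{n_j}-(1-t)x^*\|\le r'-r$. Hence $\varphi(X_{n_j})\le r'$ for all $n_j\ge\tau$, which is impossible on $\Lambda$. Letting $k_0\to\infty$ gives $P(\Lambda)=0$, a contradiction.

By separability, w.p.1 the convergence of $\varphi(X_{n_k})$ holds for all $x^*,y^*,t$ together. For $x^*\ne y^*$ let $g$ be the derivative of the norm at $x^*-y^*$. As $t\to0$,

$$\varphi(X_{n_k})=\|x^*-y^*\|+t\,g(X_{n_k}-x^*)+o(t)$$

uniformly in $k$, so $g(X_{n_k})$ converges.

The space is reflexive. By Browder's theorem [3], in a uniformly convex space every weak limit point of a bounded sequence with $\|x_n-Tx_n\|\to0$ is fixed by the nonexpansive map $T$. If $x^*\ne y^*$ were two weak limit points of $X_{n_k}$, we would have $\|x^*-y^*\|=g(x^*)-g(y^*)=0$. So there is only one, and (iii) follows. ∎

**COROLLARY 2.** *Give $\mathbb R^p$, $p\ge2$, the $\ell_q$ norm, and let $a_n=n^{-b}$, $0<b\le1$. The process (1) with $T_n=TX_n$ converges w.p.1, for every nonexpansive $T$ with a fixed point and all errors satisfying (20), if and only if*

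$$b>\frac2{2+q}\quad(1\le q\le2),\qquad b>\frac12\quad(2\le q<\infty),\qquad b>\frac23\quad(q=\infty).$$

PROOF. In the three cases $\rho(t)$ has the order of $t^q$, $t^2$ and $t$ near zero [9], so the stated inequalities are (2). Sufficiency is Theorem 3(ii).

For necessity, the map $x\mapsto\|x\|v$ is nonexpansive and fixes the origin, so it is enough to check the hypothesis of Theorem 2(c). Let $u_1,u_2$ be the first two coordinate vectors. For $q\le2$ take $v=u_1$ and $w=u_2$; then $\|v+tw\|=(1+t^q)^{1/q}$. For $q>2$ take unit vectors proportional to $u_1+u_2$ and $u_1-u_2$. For $0<t\le 1$, $\|v+tw\|$ is then at least $(1+t^2)^{1/2}$, and equals $1+t$ when $q=\infty$. In each case the obvious norming functional of $v$ vanishes at $w$. ∎

**COROLLARY 3.** *Let $\mathcal B$ be finite-dimensional, and let the gains be as in Theorem 2 and satisfy (2). Let $\{\xi_n\}$ be a finite irreducible Markov chain, and let $H(x,\xi)$ be Lipschitz in $x$. Suppose the mean $Tx$ of $H(x,\cdot)$ under the stationary distribution is nonexpansive and has a fixed point. Then, from any starting point,*

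$$X_{n+1}=X_n+a_n\big(H(X_n,\xi_{n+1})-X_n\big)$$

*converges w.p.1 to a fixed point of $T$.*

PROOF. We use the Poisson equation, as in [10] and [1]. Let $\Gamma$ be the transition matrix. There is a solution $\nu(x,\cdot)$ of $\nu-\Gamma\nu=H-T$ which is Lipschitz in $x$. Put $\mu=\Gamma\nu$ and

$$Z_n=\nu(X_n,\xi_{n+1})-\mu(X_n,\xi_n),\qquad X_n'=X_n+a_{n-1}\mu(X_{n-1},\xi_n).$$

With $\mathcal F_n=\sigma(\xi_1,\dots,\xi_n)$, the $Z_n$ are martingale differences. The process $X_n'$ satisfies (24) with

$$a_ne_n=a_n[(T-I)X_n-(T-I)X_n']+a_n\mu(X_n,\xi_n)-a_{n-1}\mu(X_{n-1},\xi_n),$$

which is $\mathcal F_n$-measurable.

Both $X_n$ and $X_n'$ lie within $Ca_{n-1}(1+\|X_{n-1}\|)$ of $X_{n-1}$. So, beyond a nonrandom index,

$$\|Z_n\|\le C(1+\|X_n'\|),\qquad a_n\|e_n\|\le C(a_{n-1}^2+a_{n-1}-a_n)(1+\|X_n'\|).$$

The coefficients in the last bound are summable. Theorem 3(ii) applies to $X_n'$, and $X_n-X_n'\to0$. ∎
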